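# How Much Convergence Does Robustness Guarantee? Sharp Consensus Rates for $k$-Edge-Connected Server Overlays

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Parallel Federated Learning (PFL), an overlay of $M$ parameter servers is judged both by its consensus rate $p$ and by its disconnection tolerance, that is, its edge connectivity $k$. We determine how much of the first is guaranteed by the second. Under Metropolis weights, the spectral gap is at least $\max\{k/3,\,2k-24\sqrt k\}/M^2$ for all $M$ and $k$, with no assumption on degrees. The constant 2 is best possible. For every fixed $k$ above an absolute constant, which we do not compute, the smallest consensus rate is $(1+o(1))\frac{k(k+1)}{2k+1}\frac{\pi^2}{M^2}$ as $M\to\infty$, and a chain of cliques attains it. In the same regime, replacing Metropolis weights by optimal nonnegative weights improves the worst case by a factor of at most $1+\frac1{2k}+o(1)$.**

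***Index Terms*— Parallel federated learning, Metropolis weights, edge connectivity, spectral gap.**

## I. Introduction

The P-FedAvg algorithm of Liu *et al.* [1] spreads the clients of a learning system over $M$ parameter servers (PSes), which average their models along the links of an overlay. The overlay enters the convergence bounds of [1] through one number, the consensus rate $p$. In their case study, Liu *et al.* give five overlays Metropolis weights and tabulate $p$ next to a robustness measure, the *disconnection tolerance*. They treat the two as separate criteria.

Redundant links are usually installed for reliability, so it is natural to ask what speed they bring. *1) Does tolerance $k$ guarantee a consensus rate that grows with $k$? 2) How slow is the slowest overlay of tolerance $k$? 3) Can optimizing the mixing matrix improve this guarantee?*

Even the first answer is not obvious. An extra link raises two degrees and can thereby lower the weights of other links. Tolerance $k$ puts $k$ links across every cut, but it also forces every link weight below $1/k$.

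In this paper, we show that the guarantee grows linearly in $k$. For every sufficiently large fixed $k$, we find its exact leading constant and show that optimized nonnegative weights barely improve it. The main tool is an inequality that bounds the degree of a PS by its position in the slowest eigenvector.

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV states the rates and proves the general bound. Sec. V proves the sharp lower bound. Sec. VI treats the extremal overlay and optimized weights, and Sec. VII concludes.

## II. Related Work

### A. Metropolis Weights

Metropolis weights are a standard local rule for averaging [2], [3]. Nonaka *et al.* [4] proved an $O(M^2)$ bound on hitting times. From it, Olshevsky [5] deduced a spectral gap of at least $1/(71M^2)$ for a lazy variant. The best general bound we found in the literature is Charron-Bost's $1/(4M^2)$ [6]. None of these improves with $k$.

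### B. Connectivity and Extremal Spectral Gaps

Fiedler [7] proved that the unweighted Laplacian of a $k$-edge-connected graph has gap at least $2k(1-\cos(\pi/M))$. Further bounds involving edge connectivity appear in [6] and [8, Ch. 6]. When transferred to Metropolis weights, such bounds lose a factor of the maximum degree, which can be of order $M$.

Aksoy *et al.* [9] showed that the smallest gap of a simple random walk is $(54+o(1))/M^3$. The Aldous–Fill conjecture for regular graphs was recently settled in [10], [11]. In those problems all links have equal conductance.

### C. Optimized Weights and Proof Techniques

Optimal weights solve a semidefinite program [3], and small vertex cuts are known to limit them [12], [13]. Our Theorem 3 uses that observation. Comparing an eigenvector with a touching function goes back to Barta [14]. Sliding that function to obtain many contact points is the Alexandrov–Bakelman–Pucci argument [15]. The function $u$ below is modeled on the odometer of the divisible sandpile [16].

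In contrast to the bounds above, ours grow with $k$ and are independent of the degrees.

## III. System Model

An overlay is a connected simple graph on $M\ge2$ PSes. It has *tolerance at least $k$* if every cut contains at least $k$ links. This agrees with the values in [1, Table III].

Let $D_v$ be one plus the degree of $v$, so that $D_v\ge k+1$. The Metropolis matrix $\mathbf W$ has
$$w_{vy}=1/r_{vy},\qquad r_{vy}=\max\{D_v,D_y\}$$
on each link $vy$. Its other off-diagonal entries are zero, and its rows sum to one. The consensus rate is $p=1-\|\mathbf W-\mathbf 1\mathbf 1^T/M\|_2^2$ [1, Theorem 4]. The spectral gap is
$$\lambda=\min_{f\ \text{nonconstant}}\frac{\sum_{\text{links }vy}w_{vy}(f_v-f_y)^2}{\sum_v(f_v-\bar f)^2}.\tag{1}$$

Since $w_{vv}\ge1/M$, Gershgorin's theorem shows that all eigenvalues of $\mathbf W$ are at least $-1+2/M$. Hence
$$g(2-g)\le p\le2\lambda,\qquad g=\min\{\lambda,2/M\}.\tag{2}$$
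The upper bound holds for every symmetric stochastic matrix.

Let $P(M,k)$ be the smallest Metropolis consensus rate among overlays with $M$ PSes and tolerance at least $k$.

## IV. Consensus Rate Analysis

### A. Guaranteed Rates

**Theorem 1:** *Under Metropolis weights, every overlay with $M$ PSes and tolerance at least $k\ge1$ satisfies*
$$\lambda\ge\frac{\max\{k/3,\ 2k-24\sqrt k\}}{M^2}.$$
*If $k\le M/2-1$, some such overlay has $\lambda\le9k/M^2$. If $M=2k+1$, some such overlay has $\lambda\le(2k+1)/M^2$.*

**Theorem 2:** *There is an absolute constant $k_0$ such that, for every fixed $k\ge k_0$,*
$$\lim_{M\to\infty}M^2P(M,k)=\pi^2J_k,\qquad J_k=\frac{k(k+1)}{2k+1}.$$

We make two observations.

- By (2), $P(M,k)=\Theta(k/M^2)$ uniformly for $1\le k\le M/2-1$. The factor $1/p^2$ in the P-FedAvg bounds [1, Theorems 1 and 2] is therefore $O(M^4/k^2)$.
- For large $k$, the best lower bound on $\lambda M^2/k$ valid for all $M$ tends to $2$. If $M\to\infty$ first, it tends to $\pi^2/4$.

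### B. Notation and Definition

Suppose the vertices of a graph have real positions $x_v$. A link $vy$ has *length* $|x_v-x_y|$ and *current* $q_{vy}=|x_v-x_y|/r_{vy}$. Let $\Theta_v^+$ and $\Theta_v^-$ be the total currents on links from $v$ to higher and lower positions, and let $\Theta_v$ be their mean.

**Definition 1:** A *layout* of capacity $J>0$ and imbalance $s\in\{0,1\}$ is a finite or countable simple graph with nonzero positions such that:

1. $\sum_{v\in S}|x_v|\ge|S|^2$ for every finite set $S$ lying on one side of $0$;
2. the links crossing any unoccupied level have total current at most $J$;
3. $|\Theta_v^+-\Theta_v^-|\le2s$ for all $v$;
4. $D_v\le C(1+|x_v|)$ for all $v$ and some constant $C$.

By condition 1, $|x_v|\ge1$ and bounded intervals contain finitely many vertices. By condition 2, $\Theta_v^\pm\le J$.

Let $\theta_v(t)$ be the total current on links from $v$ to positions strictly beyond $t$. Here "beyond" means above $t$ if $x_v\le t$, and below $t$ otherwise. All such links cross a level just above $t$, so $\sum_v\theta_v(t)\le2J$. We write $\theta_v=\theta_v(0)$ and call a link across $0$ a *crossing link*.

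Finite layouts arise from eigenvectors. Let $(\mathbf I-\mathbf W)f=\lambda f$ with $f\ne0$ and $f_1\le\dots\le f_M$. Put $F(i)=-\sum_{j\le i}f_j$. Then $F(0)=F(M)=0$, and $F$ is positive in between. Summing the eigenvalue equation over $j\le i$ shows that, with positions $f$, the current across any level in $(f_i,f_{i+1})$ is $\lambda F(i)$.

**Lemma 1 (Contact):** *Let $Y$ be smooth with $Y''<0$ on $[0,M]$. Suppose that $Y\ge F$ at the integers, with equality at some $0<i<M$. Put $t=-Y'(i)$. Then $f_i<t<f_{i+1}$, and every set $S$ of $m$ vertices on one side of $t$ satisfies*
$$\sum_{v\in S}|f_v-t|\ge\int_0^m(m-z)\,|Y''(i\pm z)|\,dz,$$
*where the sign indicates the side.*

*Proof:* We have
$$\sum_{j=i+1}^{i+m}(f_j-t)=F(i)-F(i+m)-mt\ge Y(i)+mY'(i)-Y(i+m).$$
The last expression equals the integral by Taylor's formula. Taking $m=1$ gives $f_{i+1}>t$, and the $m$ vertices nearest to $t$ minimize the sum. The other side is symmetric. □

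### C. Bounding Degrees by Positions

Fix a layout and define
$$u(z)=\frac{z^2}4-\sum_{x_v\text{ between }0\text{ and }z}|z-x_v|,\qquad\sigma(z)=2\sqrt{u(z)}.$$
If the sum has $m$ terms, it is at most $m|z|-m^2\le z^2/4$, so $u\ge0$. The function $u(z)-z^2/4$ is concave and piecewise linear, and each vertex lowers its slope by one.

Define the *defect* $\eta_v$ by
$$D_v^2/4=u(x_v)+D_v(\Theta_v+\eta_v),\tag{3}$$
and put $\eta_v^+=\max\{\eta_v,0\}$.

**Lemma 2:** *The function $\sigma$ is 1-Lipschitz. For every vertex $v$ and level $t$,*
$$D_v^2\le(\sigma(t)+|x_v-t|)^2+4D_v(\theta_v(t)+\eta_v+s),\tag{4}$$
$$D_v\le\sigma(t)+|x_v-t|+4(\theta_v(t)+\eta_v^++s).\tag{5}$$

*Proof:* Let $u'$ be either one-sided derivative of $u$ at $t$. The parabola $u(t)+u'(z-t)+(z-t)^2/4$ lies above $u$. It is therefore nonnegative, which gives $|u'|\le\sqrt{u(t)}$. Taking the derivative on the side away from $z$, we obtain
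$$u(z)+\sum_{x_w\text{ between }t\text{ and }z}|z-x_w|\le\frac{(\sigma(t)+|z-t|)^2}4,$$
with endpoints included in the sum. This proves the Lipschitz bound.

Now let $z=x_v$. The links leaving $v$ toward $t$ that do not go beyond $t$ carry current at least $\Theta_v-s-\theta_v(t)$. Each has length at least $D_v$ times its current. Together with (3), this gives (4). Finally, $D^2\le A^2+4DB$ with $A,B\ge0$ implies $D\le A+4B$, which gives (5). □

We next account for neighbors of higher degree. Fix $v$, and write $D=D_v$ and $T_\pm=x_v\pm D$. For a neighbor $y$, put $\delta_y=|x_y-x_v|$ and $\delta_y'=\min\{\delta_y,D\}$. Its *loss* is
$$\ell_y=(\delta_y'-Dq_{vy})_+.$$

The second difference of $u$ gives
$$\frac{D^2}2+2u(x_v)-u(T_+)-u(T_-)=\sum_w(D-|x_w-x_v|)_+\ge D^2-\sum_{y\sim v}\delta_y'.$$
Since $\sum_y\delta_y'\le2D\Theta_v+\sum_y\ell_y$, equation (3) yields
$$2D\eta_v\le\sum_{y\sim v}\ell_y-u(T_+)-u(T_-).\tag{6}$$

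A positive loss requires $\delta_y>0$ and $D_y>\max\{\delta_y,D\}$. In that case, let $T$ be the one of $T_\pm$ on the same side of $v$ as $y$. Applying (5) to $y$ at level $T$ gives
$$\ell_y=\frac{\delta_y'}{D_y}\bigl(D_y-\max\{\delta_y,D\}\bigr)\le\frac{\delta_y'}{D_y}\Bigl(\sigma(T)-\delta_y'+4(\theta_y(T)+\eta_y^++s)\Bigr).\tag{7}$$

**Lemma 3 (Degree bound):** *Every vertex of a layout has $\eta_v\le\sqrt{3J}$. Consequently, with $\beta=4\sqrt{3J}+4$,*
$$D_v\le\sigma(t)+|x_v-t|+4\theta_v(t)+\beta\quad\text{for all }t.\tag{8}$$

*Proof:* In (7) we have $\delta_y'/D_y\le\min\{1,q_{vy}\}$ and $\delta_y'(\sigma(T)-\delta_y')\le u(T)$. So a positive loss satisfies
$$\ell_y\le u(T)/D+4\theta_y(T)+4q_{vy}(\eta_y^++1).$$
Let $\eta^*$ be the largest $\eta_y^+$ among higher-degree neighbors of $v$, or zero if there are none. Summing over the fewer than $D$ neighbors and using (6), we get
$$D\eta_v\le8J+4\Theta_v(\eta^*+1)\le12J+4\Theta_v\eta^*.\tag{9}$$

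Suppose $\eta_v>\sqrt{3J}$. By (3), $4\Theta_v\le D-4\eta_v$, and hence
$$D\eta_v-12J>\eta_v(D-4\eta_v)\ge4\Theta_v\eta_v.$$
Thus (9) forces $\eta^*>\eta_v$. Repeating the argument produces an infinite path $v_0,v_1,\dots$ along which degrees and defects strictly increase. This is impossible in a finite layout.

In an infinite layout, (9) and $\Theta_v\le J$ give $\eta_{v_{j+1}}\ge2\eta_{v_j}$ for large $j$. On the other hand, condition 4 gives $\delta_y'\le Cq_{vy}(1+|x_v|+D)$. By (6), it follows that $\eta_v\le CJ(2+|x_v|/D_v)$. Every current is at most $J$, so $|x_{v_{j+1}}|\le|x_{v_j}|+JD_{v_{j+1}}$. Therefore $|x_{v_j}|/D_{v_j}$, and with it $\eta_{v_j}$, grows at most linearly in $j$. This is a contradiction. □

Suppose now that $D_v>k$ for all $v$. Name the ends of each crossing link $h$ and $w$ so that $\theta_w\le\theta_h$, and put $a=4\theta_w+\beta$. At $t=0$, (8) gives $|x_w|\ge D_w-a$. Hence
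$$q_{hw}\ge\min\Bigl\{1-\frac ak,\ \frac{|x_h|+k-a}{D_h}\Bigr\},\qquad D_h\le|x_h|+4\theta_h+\beta.\tag{10}$$
Each side of $0$ has at most $J/z$ vertices with $\theta_v\ge z$. Because the graph is simple,
$$\#\{\text{crossing links with }\theta_w\ge z\}\le(J/z)^2.\tag{11}$$

### D. Proof of Theorem 1

Put $J=\lambda M^2/4$. We may assume $J\le k/2$. Scale $f$ so that $Y(z)=z(M-z)$ touches $F$ from above at an interior integer. Take $t$ from Lemma 1 and set $x=f-t$.

Since $|Y''|=2$, condition 1 holds. The current across every level is at most $\lambda\max Y=J$. Also,
$$|\Theta_v^+-\Theta_v^-|=\lambda|f_v|\le\lambda\max\{F(1),F(M-1)\}\le\lambda M\le2.$$
So $x$ is a layout of capacity $J$ and imbalance 1.

Choose $k$ crossing links. By (10) and $4\theta_h\le2k$, each has current at least $(k-a)/(2k+\beta)$. By (11), their values of $\theta_w$ sum to at most $\int_0^\infty\min\{k,J^2/z^2\}\,dz=2J\sqrt k$. Therefore
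$$J\ge\frac{k^2-k\beta-8J\sqrt k}{2k+\beta}\ge\frac k2-\frac{3\beta}4-2\sqrt k.\tag{12}$$
As $\beta\le4.9\sqrt k+4$, this gives $J\ge k/2-6\sqrt k$ for $k>144$. For smaller $k$ that inequality is trivial.

Next suppose $J<k/12$, so that $\beta<2\sqrt k+4$.

- If $k\ge25$, the first inequality in (12) gives $J>0.11k$.
- If $k\le25$, then (8) and $|x_v|\ge1$ show that every crossing link has current at least $2/(1+4J+\beta)>1/12$.

Both cases are contradictory, and the lower bound follows.

For $k\le M/2-1$, join cliques of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$ by $k$ disjoint links. The tolerance is $k$, and these links have weight at most $2/M$. Using the indicator of one clique in (1) gives $\lambda\le8k/(M^2-1)\le9k/M^2$.

For $M=2k+1$, take two copies of $K_{k+1}$ sharing one vertex. The vector equal to $0$ there and to $\pm1$ on the two sides gives $\lambda\le1/M$. □

## V. The Sharp Lower Bound

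We first prove an exact inequality for layouts of imbalance 0. We then obtain such a layout as a local limit of large overlays.

### A. The Current Across a Cut

In this subsection, layouts have imbalance 0 and capacity $J<J_k$. Note that $J_k<k/2+1/4$. Asymptotic notation refers to $k\to\infty$ and is uniform over layouts.

Call $v$ a *junction* if $|D_v-2k|\le k^{3/4}$ and $\sigma(x_v)\le k^{3/4}$.

**Lemma 4:** *For large $k$, the losses on each side of a junction $v$ sum to at most $u(T)/2+O(k^{3/4})$, where $T$ is the corresponding one of $T_\pm$. In particular, $\eta_v^+=o(1)$.*

*Proof:* By (3) and Lemma 3, $\Theta_v\ge k/2-O(k^{3/4})$. Let $y$ have positive loss. Then $\theta_y(x_v)\le J-\Theta_v=O(k^{3/4})$, so (8) at $t=x_v$ gives $D_y\le\delta_y+O(k^{3/4})$. It follows that
$$\ell_y=O(k^{3/4}),\qquad\delta_y'\ge2k-O(k^{3/4}).$$

If $\sigma(T)\le k$, then (7) forces $\theta_y(T)\ge k/5$, so only $O(1)$ neighbors have positive loss. If $\sigma(T)>k$, then $u(T)>k^2/4$, whereas the losses total $O(k^{7/4})$. This proves the first claim, and (6) gives the second. □

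**Lemma 5:** *There is $k_0$ such that, for $k\ge k_0$ and any integer $0\le m\le k$, no layout of imbalance 0 and capacity $J<J_k$ has all of the following properties:*

- *$D_v>k$ for all $v$;*
- *there are at least $k-m$ crossing links;*
- *the total current across $0$ is at most $J-2m/3$.*

*Proof:* Suppose such a layout exists. Choose $k-m$ crossing links, and add $m$ fictitious links of current $2/3$. The $k$ currents sum to at most $J$.

*Step 1: One junction carries almost all the current.* By (11), at most $k^{2/3}$ crossing links have $\theta_w\ge k^{2/3}$. Among the remaining chosen links, one has current at most $1/2+O(k^{-1/3})$. It is not fictitious, and it has $a=O(k^{2/3})$. Applying (10) to it, with $4\theta_h<2k+1$, gives
$$|x_h|=O(k^{2/3}),\qquad\theta_h=k/2+O(k^{2/3}),\qquad D_h=2k+O(k^{2/3}).$$
Since $\sigma(x_h)\le|x_h|$, the vertex $h$ is a junction.

*Step 2: Links avoiding $h$ carry more current.* For $v\ne h$, we have
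$$\theta_v\le J-\theta_h+(|x_v|+|x_h|)/D_h.$$
By (8), $D_v\le(1+O(1/k))|x_v|+O(k^{2/3})$. As $D_v>k$, this implies $|x_v|\ge2D_v/3$. Hence every crossing link avoiding $h$ has current at least $2/3$. If $h$ has $b$ crossing links, then
$$\theta_h+\tfrac23(k-b)_+\le J<\tfrac k2+\tfrac14.\tag{13}$$

*Step 3: We have $b=k$ and $D_h=2k+1$.* By reflection, assume $x_h=-\xi$ with $\xi\ge1$. Put $D=D_h$ and $T=D-\xi$. A crossing neighbor $y$ of $h$ has $D-\delta_y'=(T-x_y)_+$, and these terms sum to at most $T^2/4-u(T)$. Thus
$$D\theta_h\ge bD-\frac{(D-\xi)^2}4+u(T)-\sum_{y\sim h,\ x_y>0}\ell_y.\tag{14}$$
Applying Lemma 4 to (14), and to (4) at $t=0$, gives
$$\theta_h\ge b-\frac{(D-\xi)^2}{4D}+\frac{u(T)}{2D}-o(1),\qquad\theta_h\ge\frac{D^2-\xi^2}{4D}-o(1).\tag{15}$$
The average of these bounds is
$$\theta_h\ge\frac b2+\frac{\xi(D-\xi)}{4D}+\frac{u(T)}{4D}-o(1).$$

Compare this with (13), recalling that $b$ is an integer and $1\le\xi=o(D)$. We obtain
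$$b=k,\qquad\xi=1+o(1),\qquad u(T)=o(k),\qquad\theta_h=\tfrac k2+\tfrac14-o(1).$$
Both bounds in (15) must then be tight up to $o(1)$. The second gives $D=2k+1+o(1)$, so $D=2k+1$.

*Step 4: The losses in (14) vanish.* Suppose a crossing neighbor $y$ has positive loss. Then $D_y=D+d$ with $d\ge1$, and $\delta_y<D_y$. Write $\eta=\eta_y^+$.

Since $\theta_y\le q_{hy}+J-\theta_h\le2$, inequality (5) at $t=0$ gives $D_y\le\delta_y+8+4\eta$. Hence $|x_y-T|=|\delta_y-D|\le d+8+4\eta$. By the Lipschitz bound,
$$\sigma(x_y)\le d+c,\qquad c=\sigma(T)+8+4\eta=4\eta+o(\sqrt k).$$
On the other hand, $4\Theta_y\le4J<D$, so (3) gives $\sigma(x_y)^2\ge(D+d)(d-4\eta)$. Combining the two bounds,
$$Dd\le4\eta(D+d)+2cd+c^2.\tag{16}$$

Lemma 3 gives $\eta=O(\sqrt k)$, so (16) yields $d=O(\sqrt k)$. Thus $y$ is itself a junction, and Lemma 4 improves the estimate to $\eta=o(1)$. Now (16) reads $Dd\le o(k)\,d$, a contradiction.

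Finally, (14) with no losses and $\xi\ge1$ gives
$$\theta_h\ge k-\frac{k^2}{2k+1}=J_k>J,$$
which contradicts (13). □

### B. Passing to a Local Limit

Fix $k\ge k_0$. Suppose that a sequence of overlays of tolerance at least $k$ has $M\to\infty$ and $\lambda M^2\to\Lambda<\pi^2J_k/2$. By Theorem 1, $\Lambda>0$. Choose $0<\omega<\pi$ such that
$$J:=2\Lambda/\omega^2<J_k.$$
Below, the positive constants $c$ and $C$ depend only on $k$, $\Lambda$ and $\omega$.

Scale $f$ so that $\max F=M^2$. With positions $f$, the current across each level is at most $C$. Along a shortest path, $\sum D_v\le3M$, because a vertex belongs to the closed neighborhoods of at most three path vertices. The values $r_{vy}$ on that path therefore sum to at most $6M$, and the range of $f$ is at most $CM$. Integrating the current over all levels, we get
$$\max_v|f_v|\le CM,\qquad\sum_{\text{links}}\text{length}\times\text{current}\le CM.\tag{17}$$

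*1) There are many contact levels.* For $|\phi|\le(\pi-\omega)/4$, let $Y$ be the least multiple of $\cos(\omega(z/M-1/2)+\phi)$ that dominates $F$ at the integers. On $[0,M]$ we have $cM^2\le Y\le CM^2$ and $|Y'|\le CM$. Any touching index $i$ is therefore interior. Its *contact level* is
$$t=-Y'(i)=\frac\omega MF(i)\tan\bigl(\omega(i/M-1/2)+\phi\bigr).$$
For fixed $i$, this expression increases with $\phi$ at rate at least $cM$. Contact levels for different $i$ lie in the disjoint intervals $(f_i,f_{i+1})$. So the set of contact levels has measure at least $cM$.

*2) Degrees are controlled at each contact level.* Put $x=\kappa(f-t)$, where $\kappa=2M^2/(\omega^2F(i))\in[c,C]$. By Lemma 1, a set $S$ of $m$ vertices on one side of $0$ satisfies
$$\sum_{v\in S}|x_v|\ge2\int_0^m(m-z)\frac{Y(i\pm z)}{Y(i)}\,dz\ge m^2\max\Bigl\{\frac23,\ 1-\frac{Cm}M\Bigr\}.\tag{18}$$
The value $2/3$ comes from $Y(i\pm z)\ge(1-z/m)Y(i)$, which holds because $Y$ is concave and positive.

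By (17), $|\Theta_v^+-\Theta_v^-|=\kappa\lambda|f_v|\le C/M$. Hence, for large $M$, the positions $\frac32x$ form a layout of bounded capacity and imbalance 1. Lemma 3 gives
$$D_v\le\tfrac32|x_v|+C\quad\text{for all }v.\tag{19}$$

*3) Some contact level has no long links ending nearby.* In this step, lengths and currents refer to $f$. Let $\rho\ge1$ be an integer. By (19), a link of length at least $\rho$ with an end within $\rho$ of a contact level has current at least $c$.

Let $C_1\ge1$. By (17), at most $CM/(C_1\rho^3)$ links have current at least $c$ and length at least $C_1\rho^3$. The levels within $\rho$ of their ends have measure at most $4CM/(C_1\rho^2)$. For a large constant $C_1$, the sum over $\rho$ is less than the measure of the contact set.

We can thus choose a contact level $t$ such that, for every $\rho$, all links with an end within $\rho$ of $t$ are shorter than $C_1\rho^3$.

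*4) The limit contradicts Lemma 5.* Label the vertices by their rank relative to $t$. Pass to a subsequence on which each position $x_v$ converges in $[-\infty,\infty]$ and each adjacency stabilizes. Keep the vertices with finite limits.

By 3) and (18), the neighbors of a kept vertex have bounded positions and bounded ranks. They are all kept, so its degree is preserved. The limit satisfies conditions 1 and 4 by (18) and (19), and it has imbalance 0. The current across the cut at an index $i'$ with $i'-i$ bounded is
$$\kappa\lambda F(i')\le\frac{2\lambda M^2}{\omega^2}\,\frac{Y(i')}{Y(i)}\longrightarrow J.$$
So the limit, which may be empty, is a layout of capacity $J$.

Choose $k$ crossing links in each overlay. By 3), along a further subsequence each of them either becomes a link of the limit or has both ends tending to infinity. By (19), a link of the second kind has current at least $2/3-o(1)$. If there are $m$ of these, the limit has all three properties in Lemma 5, which is impossible.

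Hence $\lambda\ge(1-o(1))\pi^2J_k/(2M^2)$, uniformly over overlays of tolerance at least $k$. By (2), this proves the lower bound in Theorem 2.

## VI. Impacts of Overlay Topology and Mixing Matrix

### A. The Extremal Overlay and Optimized Weights

Write $M=n(k+1)+1+r$ with $0\le r\le k$. Take vertices $h_0,\dots,h_n$ and disjoint cliques $B_1,\dots,B_n$. Give $B_1$ size $k+r$ and the other cliques size $k$. Join every vertex of $B_j$ to $h_{j-1}$ and $h_j$. Call the result the *clique chain*.

Each block of this graph is a complete graph on at least $k+2$ vertices with one link removed, so it is $k$-edge-connected. Gluing the blocks at vertices preserves this property.

**Theorem 3:** *Fix $k\ge1$ and let $M\to\infty$. On the clique chain, Metropolis weights give*
$$p\le(1+o(1))\frac{\pi^2J_k}{M^2},$$
*and every nonnegative symmetric stochastic mixing matrix gives*
$$p\le(1+o(1))\frac{\pi^2(k+1)}{2M^2}.$$

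*Proof:* Set $f=\cos(\pi j/n)$ at $h_j$ and $f=\cos(\pi(j-\frac12)/n)$ on $B_j$. The denominator in (1) is $(1+o(1))M/2$.

Every link with a nonzero difference meets exactly one $h_j$. Its squared difference is $\frac{\pi^2}{4n^2}\sin^2(\pi j/n)+O(n^{-3})$. Suppose the total link weight at $h_j$ is at most $\alpha$ for all but boundedly many $j$. Then the numerator in (1) is at most $(1+o(1))\alpha\pi^2/(8n)$, so
$$p\le2\lambda\le(1+o(1))\frac{\alpha\pi^2(k+1)}{2M^2}.$$
For Metropolis weights we may take $\alpha=2k/(2k+1)$. For any nonnegative stochastic matrix we may take $\alpha=1$. □

The first bound completes the proof of Theorem 2. The second answers our third question. Let $P^{\rm opt}(M,k)$ be defined like $P(M,k)$, except that each overlay uses its best nonnegative symmetric stochastic mixing matrix. For fixed $k\ge k_0$, Theorems 2 and 3 give
$$1\le\frac{P^{\rm opt}(M,k)}{P(M,k)}\le1+\frac1{2k}+o(1).$$
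This compares worst cases. It does not limit the gain from optimization on an individual overlay.

### B. Case Study

We revisit three overlays from [1] under Metropolis weights.

- *Ring:* Its tolerance is 2, and $p\sim8\pi^2/(3M^2)$. The clique chain with $k=2$ has $p\le(1+o(1))\,6\pi^2/(5M^2)$, less than half as much.
- *2d-torus:* Its tolerance is 4, and $p$ has order $1/M$. By Theorem 1, tolerance alone guarantees this order only when $k$ is proportional to $M$.
- *Barbell:* Theorem 1 gives $p\ge1/(3M^2)$. The entry $O(1/M^3)$ in [1, Table III] therefore does not hold for Metropolis weights, as also follows from [6]. The cubic order belongs to the simple random walk [9].

## VII. Conclusion

We showed that disconnection tolerance $k$ guarantees a Metropolis consensus rate of order $k/M^2$, whatever the degrees. For every sufficiently large fixed $k$, the worst rate is asymptotic to $\pi^2k(k+1)/((2k+1)M^2)$, and optimal nonnegative weights raise it by a factor of at most $1+1/(2k)+o(1)$. Our proof does not give the exact constant for small $k$, where only Theorems 1 and 3 apply. We conjecture that Theorem 2 holds for every $k\ge2$.
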